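# Exceptional curves and the solvability of variational inequalities with differentiable $k$-set fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Isac and Cojocaru, a variational inequality defined by a $k$-set field on an unbounded closed convex set in a Hilbert space has a solution or an exceptional family of elements. We prove that if the space is separable and the field is Fréchet differentiable, then, for almost every choice of the origin, the family can be placed on a continuous curve joining the origin to infinity. Neither continuity of the derivative nor regularity of the set is required. For $C^1$ fields the curve is locally rectifiable. Gâteaux differentiability is not sufficient. On every infinite dimensional unbounded closed convex set we construct a completely continuous field, Gâteaux differentiable and Lipschitz on bounded sets, with no solution and with no such curve for any origin.

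*2020 Mathematics Subject Classification.* 47J20, 47H08, 49J40, 58C25.

*Key words and phrases.* Variational inequalities, $k$-set fields, exceptional family of elements, exceptional curve, level sets.

## 1. Introduction

Alternative theorems are one of the main tools for studying variational inequalities on unbounded sets. They state that a problem without solutions has an *exceptional family of elements*, that is, an unbounded family of solutions of certain regularized problems. This notion was introduced for complementarity problems in [9] and carried over to variational inequalities with completely continuous fields in [12]. Isac and Cojocaru [10, Theorem 4.2] proved the alternative for all $k$-set fields with $k<1$. Later papers treat other classes of mappings and other kinds of families (see [2], [8], [11], [14]).

The theorem of [10] gives no relation between the members of the family. The continuation principle of Leray and Schauder places them in a connected set (see [13], [16], and [5] for complementarity problems). However, connected sets obtained from degree theory need not contain any nonconstant path [19].

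Curves of solutions are known for monotone problems [6], for analytic equations [4], and, for generic data, when the theorem of Sard or of Sard–Smale applies ([3], [18]). The last method requires an equation of class $C^2$. For variational inequalities it has been used in $\mathbb R^n$, on sets described by finitely many smooth constraints [20]. It does not apply to an arbitrary convex set, whose projection is only Lipschitz. For Lipschitz mappings between Euclidean spaces the coarea formula is a known substitute [1], and the locally Lipschitz case of our result in $\mathbb R^n$ should be regarded as a consequence of it.

In this paper we strengthen the conclusion of the theorem of Isac and Cojocaru from an exceptional family to an *exceptional curve*. The main result (Theorem 4.4) holds for every Fréchet differentiable $k$-set field, every unbounded closed convex set in a separable Hilbert space, and almost every choice of the origin. Moving the origin does not change the variational inequality. For $C^1$ fields the curve is locally rectifiable. Without separability we obtain a dense set of origins (Theorem 4.5). We can also keep the origin fixed and subtract almost any constant vector from the field (Theorem 4.6). We know of no earlier result of this kind for arbitrary convex sets in infinite dimensions without monotonicity, or for nonmonotone fields which are merely differentiable.

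Compared with [10], the stronger conclusion requires a regularity assumption and the exclusion of a null set. Section 5 shows that neither can be omitted. In particular, Lipschitz continuity together with Gâteaux differentiability is sufficient exactly when the convex set is finite dimensional.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $\Omega\subset H$ is an unbounded closed convex set, with projection $P_\Omega$ and normal cones $N_\Omega(v)$. The mapping $P_\Omega$ is nonexpansive, and $v=P_\Omega(z)$ if and only if $v\in\Omega$ and $z-v\in N_\Omega(v)$. For $f=I-T\colon H\to H$ we consider the problem

$$\mathrm{VI}(\Omega,f):\quad\text{find } x_*\in\Omega \text{ with } \langle f(x_*),y-x_*\rangle\ge0 \text{ for all } y\in\Omega .$$

Its solutions are the fixed points of $P_\Omega T$.

Let $\alpha$ be the Kuratowski measure of noncompactness. A continuous mapping $T$ is a *$k$-set contraction* if it is bounded on bounded sets and $\alpha(T(A))\le k\alpha(A)$ for all bounded $A$. We always suppose $0\le k<1$, and we then call $f=I-T$ a *$k$-set field*. For $k=0$ it is a *completely continuous field*. If $T$ is a $k$-set contraction, so is $P_\Omega T$.

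When $H$ is separable, a property holds for *almost every* $a\in H$ if it holds $\nu$-almost everywhere for each nondegenerate Gaussian measure $\nu$ on $H$ (compare [17]). It then holds on a dense set. For each such $\nu$ there is an orthonormal basis in which the coordinates are independent nondegenerate normal variables.

We use the following facts about a Lipschitz mapping $h\colon\mathbb R^l\to\mathbb R^d$ and a compact set $B\subset\mathbb R^l$. They follow from the theorems of Lebesgue and Rademacher and from the area and coarea formulas [7].

* (I) Let $l=d$, and let $B'$ be the set of density points of $B$ at which $h$ has an invertible derivative. Then $h(B\setminus B')$ has Lebesgue measure zero.
* (II) Let $l=d+1$. Then $\mathcal H^1(B\cap h^{-1}(\eta))<\infty$ for almost every $\eta\in\mathbb R^d$.

Here $\mathcal H^1$ is the one dimensional Hausdorff measure. For an arc it equals the length.

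The next two propositions are classical. The first is the continuation principle.

**Proposition 2.1.** *Let $G\colon[0,1]\times H\to H$ be continuous and bounded on bounded sets, with $G(0,\cdot)\equiv z_0$ and $\alpha(G([0,1]\times A))\le k\alpha(A)$ for all bounded $A$. Then the component of $(0,z_0)$ in*
$$\Sigma=\{(t,z)\in[0,1)\times H\mid z=G(t,z)\}$$
*is not compact.*

*Proof.* The space $\Sigma$ is locally compact, so a compact component would lie in a compact, relatively open set $K\subset\Sigma$. A sufficiently small neighbourhood of $K$ in $[0,1]\times H$ is bounded, has no solution of $z=G(t,z)$ on its boundary, and has an empty section at $t=1$. The fixed point index for $k$-set contractions [16] is constant on its sections. It equals $1$ at $t=0$ and $0$ at $t=1$, a contradiction. $\square$

A *ray* in a metric space $X$ is an injective continuous mapping $[0,\infty)\to X$ which eventually stays outside each compact subset of $X$.

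**Proposition 2.2.** *Let $X$ be a locally compact separable metric space in which every point has arbitrarily small open neighbourhoods with finite boundary. Then each component $C$ of $X$ is arcwise connected. If $C$ is not compact, every point of $C$ is the initial point of a ray in $X$.*

*Proof.* We use standard facts from [15, Chapters V and VIII]. Suppose that $C$ has more than one point. Let $C^*=C$ if $C$ is compact, and let $C^*$ be the one-point compactification of $C$ otherwise. Then $C^*$ is a metrizable continuum.

Take $p\in C$ and a small open neighbourhood $U$ of $p$ in $C$, with compact closure and finite boundary. By the boundary bumping theorem, every component of $\mathrm{cl}(U)$ meets $\partial U$. There are thus finitely many components, and the one containing $p$ is a neighbourhood of $p$. So $C^*$ is connected im kleinen at every point of $C$.

A continuum cannot fail to have this property at exactly one point. Hence $C^*$ is locally connected, and its connected open subsets, including $C$ and $C^*$, are arcwise connected. If $C$ is not compact, an arc from $p$ to the point at infinity gives the ray, since $C$ is closed in $X$. $\square$

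## 3. Reducible mappings

In this section we establish the tool which replaces the Sard–Smale theorem. As in [18], the problem is reduced to finite dimensions. Our reduction uses only inequalities at individual points, combined with the density argument from the proof of Stepanov's theorem [7, §3.1].

Let $H$ be separable. Fix a nondegenerate Gaussian measure $\nu$ and a basis $(e_i)$ as in Section 2. Let $Q_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$, with $Q_n=I$ if $n\ge\dim H$, and put $R_n=I-Q_n$. For $V=Q_nH$, the measure $\nu$ is the product of an absolutely continuous measure on $V$ and a measure on $V^\perp$.

Let $Z=J\times H$, where $J=[0,1)$ or $J=[0,1]$. For $p=(t,x)\in\mathbb R\times H$ we write

$$|p|=|t|+\|x\|,\qquad \pi_np=(t,Q_nx),\qquad \ell_0(p)=t,\qquad \ell_i(p)=\langle x,e_i\rangle\quad(i\ge1).$$

Given a continuous mapping $\Psi\colon Z\to H$ and positive integers $n,m$, let $A_{n,m}$ be the set of all $p\in Z$ such that

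$$\|\Psi(p')-\Psi(p)\|\le m|p'-p|,\tag{3.1}$$

$$|p'-p|\le m|\pi_n(p'-p)|+m\|R_n(\Psi(p')-\Psi(p))\|\tag{3.2}$$

for all $p'\in Z$ with $|p'-p|<1/m$. This set is closed in $Z$.

**Definition 3.1.** A continuous mapping $\Psi\colon Z\to H$ is *reducible* if:

(a) every bounded sequence $(p_j)$ in $Z$ for which $(\Psi(p_j))$ converges has a subsequence converging in $\mathbb R\times H$;

(b) for every $p\in Z$ and every sufficiently large $n$ there is $m$ with $p\in A_{n,m}$.

It is *uniformly reducible* if, in addition, every point has a neighbourhood in $Z$ contained in some $A_{n,m}$.

By a *piece* of $A_{n,m}$ we mean a complete subset of diameter less than $1/m$. Intersecting with small closed balls, we see that $A_{n,m}$ is a countable union of pieces.

Let $A$ be a piece of $A_{n,m}$, let $V=Q_nH$ and $b\in V^\perp$, and put $Y=\{p\in Z\mid R_n\Psi(p)=b\}$. If $p\in A\cap Y$, $p'\in Y$ and $|p'-p|<1/m$, then

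$$|p'-p|\le m|\pi_n(p'-p)|,\qquad \|\Psi(p')-\Psi(p)\|\le m^2|\pi_n(p'-p)|.\tag{3.3}$$

It is important that $p'$ need not belong to $A$. By (3.3), $\pi_n$ is a bi-Lipschitz mapping of $A\cap Y$ onto a compact set $B\subset\mathbb R\times V$, and

$$h(\pi_np)=Q_n\Psi(p),\qquad p\in A\cap Y,$$

defines a Lipschitz mapping on $B$. We extend it to a Lipschitz mapping $h\colon\mathbb R\times V\to V$ and call $(B,h)$ the *reduction of $A$ at $b$*.

**Proposition 3.2.** *Let $\Psi$ be reducible, and let $\Pi=\{p\in\mathbb R\times H\mid\ell_i(p)=c\}$, where $i$ and $c$ are fixed. Then $\Psi^{-1}(a)\cap\Pi$ is discrete for $\nu$-almost every $a$.*

*Proof.* Let $M$ be the set of points $p\in Z\cap\Pi$ which are not isolated in $\Psi^{-1}(\Psi(p))\cap\Pi$. It is the intersection, over $j\ge1$, of the projections onto the first factor of the Borel sets

$$\{(p,p')\in(Z\cap\Pi)^2\mid 0<|p-p'|<1/j,\ \Psi(p)=\Psi(p')\}.$$

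Hence $M$ is analytic. We must show that $\Psi(M)$ is null.

The set $Z\cap\Pi$ is a countable union of pieces $A\subset A_{n,m}\cap\Pi$ with $n\ge i$. Fix one of them. The set $\Psi(M\cap A)$ is analytic, and therefore $\nu$-measurable. By Fubini's theorem it suffices to show that, for each $b\in V^\perp$, its section $Q_n\Psi(M\cap A\cap Y)$ is Lebesgue null in $V$.

Let $(B,h)$ be the reduction of $A$ at $b$. The set $B$ lies in the affine space $\pi_n(\Pi)$, which has the same dimension as $V$. Restrict $h$ to this space and define $B'$ as in (I). It is enough to prove that $\pi_np\notin B'$ for every $p\in M\cap A\cap Y$.

Suppose that $\xi=\pi_np\in B'$. Choose $p_j\in Z\cap\Pi$ with $p_j\to p$, $p_j\ne p$ and $\Psi(p_j)=\Psi(p)$. Then $p_j\in Y$. By (3.3), the numbers $d_j=|\pi_np_j-\xi|$ are positive for large $j$, and they tend to zero. Since $\xi$ is a density point of $B$, there are $u_j\in A\cap Y$ with

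$$|\pi_nu_j-\pi_np_j|=o(d_j).$$

Thus $|\pi_nu_j-\xi|/d_j\to1$. Applying (3.3) to $p$ and $u_j$ we get $u_j\to p$, so $|u_j-p_j|<1/m$ for large $j$. We may now apply (3.3) to $u_j$ and $p_j$:

$$\|h(\pi_nu_j)-h(\xi)\|=\|\Psi(u_j)-\Psi(p_j)\|\le m^2|\pi_nu_j-\pi_np_j|=o(|\pi_nu_j-\xi|).$$

This contradicts the invertibility of the derivative of $h$ at $\xi$. $\square$

**Theorem 3.3.** *Let $\Psi$ be reducible. Then, for $\nu$-almost every $a$, every component of $\Psi^{-1}(a)$ is arcwise connected, and every point of a noncompact component is the initial point of a ray in $\Psi^{-1}(a)$. If $\Psi$ is uniformly reducible, then for $\nu$-almost every $a$ all arcs in $\Psi^{-1}(a)$ have finite length.*

*Proof.* For almost every $a$, the conclusion of Proposition 3.2 holds for all $i$ and all rational $c$. Fix such an $a$, put $X=\Psi^{-1}(a)$, and let $p\in X$. By Definition 3.1(a), the set $K=\{p'\in X\mid |p'-p|\le\varepsilon\}$ is compact for small $\varepsilon>0$.

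The functionals $\ell_i$ separate points. Hence there is a box

$$W=\{p'\mid c_i<\ell_i(p')<c_i',\ 0\le i\le n\},$$

with rational $c_i,c_i'$, which contains $p$ and whose closure misses the compact set $\{p'\in X\mid|p'-p|=\varepsilon\}$. Then $K\cap W$ is an open neighbourhood of $p$ in $X$. Its boundary lies in the intersections of $K$ with the finitely many hyperplanes bounding $W$. These intersections are compact and discrete, hence finite. Proposition 2.2 gives the first assertion.

Now let $A$ be a piece. By Definition 3.1(a), $\Psi|_A$ is a closed mapping. For $\delta,c>0$, consider the points $a$ such that $A\cap\Psi^{-1}(a)$ has a cover by open sets of diameter less than $\delta$, with sum of diameters less than $c$. These points form an open set. It follows that $a\mapsto\mathcal H^1(A\cap\Psi^{-1}(a))$ is a Borel function.

If $(B,h)$ is the reduction of $A$ at $b$ and $\eta\in V$, then (3.3) gives

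$$\mathcal H^1(A\cap\Psi^{-1}(\eta+b))\le m\,\mathcal H^1(B\cap h^{-1}(\eta)).$$

By (II) and Fubini's theorem, the Borel function above is finite $\nu$-almost everywhere. If $\Psi$ is uniformly reducible, the interiors of countably many pieces cover $Z$. Every arc lies in finitely many of them, which proves the second assertion. $\square$

## 4. Exceptional curves and the solvability of variational inequalities

Let $f=I-T$ be a $k$-set field, and let $a\in H$.

**Definition 4.1.** A point $x$ is an *exceptional element with centre $a$* if there is $\mu>1$ such that

$$v=a+\mu(x-a)\in\Omega\quad\text{and}\quad T(x)-v\in N_\Omega(v).$$

The set of these elements is denoted by $E_a$. A *path of exceptional elements issuing from $a$* is a continuous mapping $x\colon[0,\infty)\to H$ such that $x(0)=a$ and $x(\tau)\in E_a$ for $\tau>0$, with a multiplier $\mu(\tau)$ continuous on $(0,\infty)$. It is an *exceptional curve with centre $a$* if moreover $\|x(\tau)\|\to\infty$ as $\tau\to\infty$.

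An exceptional family in the sense of [10] and [12] is a family $\{x_r\}_{r>0}\subset E_0$ with $\|x_r\|\to\infty$. The centre $a$ corresponds to the same definition after the origin is moved to $a$.

An exceptional curve gives a family with $\|x_r-a\|=r$: take the first point of the curve on each sphere. The first hitting time increases with $r$. Hence $r\mapsto x_r$ has at most countably many discontinuities, and it has locally bounded variation if the curve is locally rectifiable.

With $S=P_\Omega T$ and $t=1/\mu$, we have $x\in E_a$ if and only if

$$x=(1-t)a+tS(x)\quad\text{for some } t\in(0,1).\tag{4.1}$$

**Definition 4.2.** A mapping $S\colon H\to H$ satisfies *condition* (L) if for every $x_0\in H$ there are a neighbourhood $U$ of $x_0$, an orthogonal projection $Q$ of finite rank, and constants $0\le\kappa<1$ and $L\ge0$, such that

$$\begin{aligned}\|S(x')-S(x)\|&\le L\|x'-x\|,\\ \|(I-Q)(S(x')-S(x))\|&\le\kappa\|x'-x\|+L\|Q(x'-x)\|\end{aligned}\tag{4.2}$$

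for $x=x_0$ and all $x'\in U$. It satisfies *condition* (UL) if these data can be chosen so that (4.2) holds for all $x,x'\in U$.

**Proposition 4.3.** *Let $T$ be a $k$-set contraction. If $T$ is Fréchet differentiable at every point, then $P_\Omega T$ satisfies* (L). *It satisfies* (UL) *in each of the following cases:*

(a) *$T$ is of class $C^1$;*

(b) *$T$ is locally Lipschitz and $\Omega$ is finite dimensional;*

(c) *$T=T_1+T_2K$, where $T_1$ has Lipschitz constant less than $1$, $K$ is a compact linear operator into a Banach space, and $T_2$ is a locally Lipschitz mapping of that space into $H$.*

*Proof.* Let $D=T'(x_0)$. On bounded sets, $D$ is the uniform limit of the $k$-set contractions $u\mapsto s^{-1}(T(x_0+su)-T(x_0))$ as $s\downarrow0$. So $D$ is a $k$-set contraction.

Fix $k'\in(k,1)$. We claim that $\|D(I-Q)\|\le k'$ for some orthogonal projection $Q$ of finite rank. Otherwise we can choose unit vectors $u_j$ inductively, with $\|Du_j\|>k'$ and with $u_j$ orthogonal to $u_i$ and $D^*Du_i$ for all $i<j$. Both $(u_j)$ and $(Du_j)$ are then orthogonal sequences. Thus $\alpha(\{u_j\})=\sqrt2$ and $\alpha(\{Du_j\})\ge\sqrt2\,k'$, a contradiction.

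Consequently, for $\kappa\in(k',1)$,

$$\|T(x')-T(x)-DQ(x'-x)\|\le\kappa\|x'-x\|\tag{4.3}$$

when $x=x_0$ and $x'$ is near $x_0$. If $T$ is $C^1$, the mean value inequality gives (4.3) for all $x,x'$ near $x_0$. Since $P_\Omega$ is nonexpansive, the first assertion and (a) follow.

In case (b), let $Q$ be the projection onto the span of $\Omega$. In case (c), the compactness of $K$ allows us to make $\|K(I-Q)\|$ arbitrarily small, and we use
$$\|K(x'-x)\|\le\|K(I-Q)\|\,\|x'-x\|+\|K\|\,\|Q(x'-x)\|.\qquad\square$$

We can now prove the main result.

**Theorem 4.4.** *Let $H$ be a separable Hilbert space, $\Omega\subset H$ an unbounded closed convex set and $f=I-T$ a $k$-set field. Suppose that $f$ is Fréchet differentiable at every point or, more generally, that $P_\Omega T$ satisfies* (L). *Then for almost every $a\in H$ there is a path $x(\tau)$ of exceptional elements issuing from $a$ with one of the following properties:*

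(a) *$x(\tau)$ has cluster points as $\tau\to\infty$, and all of them solve $\mathrm{VI}(\Omega,f)$;*

(b) *$x(\tau)$ is an exceptional curve.*

*If $f$ is of class $C^1$ or, more generally, $P_\Omega T$ satisfies* (UL), *then for almost every $a$ the path can be taken rectifiable on every compact interval.*

*Proof.* Fix $\nu$ and $(e_i)$ as in Section 3. Put $S=P_\Omega T$, $Z=[0,1)\times H$ and

$$\Psi(t,x)=\frac{x-tS(x)}{1-t}.$$

We first show that $\Psi$ is reducible. Suppose that $(t_j,x_j)$ is bounded and $a_j=\Psi(t_j,x_j)$ converges. Since $x_j=(1-t_j)a_j+t_jS(x_j)$ and $\alpha$ is unchanged by taking convex hulls, we have $\alpha(\{x_j\})\le k\alpha(\{x_j\})$. This gives Definition 3.1(a).

Fix $p=(t,x)$, and take $Q,\kappa,L$ from (L) at $x$. The numbers $\delta_n=\|QR_n\|=\|R_nQ\|$ tend to zero, and

$$\|R_nu\|\le\|(I-Q)u\|+\delta_n\|u\|,\qquad\|Qu\|\le\|Q_nu\|+\delta_n\|u\|.$$

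For all large $n$ we have $\kappa_n=\kappa+2L\delta_n<1$. By (4.2), for $x'$ near $x$,

$$\|R_n(S(x')-S(x))\|\le\kappa_n\|x'-x\|+L\|Q_n(x'-x)\|.\tag{4.4}$$

For $p'=(t',x')$ we have the identity

$$x'-x=(1-t')(\Psi(p')-\Psi(p))+t'(S(x')-S(x))+(t'-t)(S(x)-\Psi(p)).$$

Put $c=\|S(x)-\Psi(p)\|$. For $p'$ near $p$ the identity gives

$$(1-t')\|\Psi(p')-\Psi(p)\|\le(1+L)\|x'-x\|+c|t'-t|.$$

Applying $R_n$ to the identity, and using (4.4) and $\|u\|\le\|Q_nu\|+\|R_nu\|$, we also obtain

$$(1-\kappa_n)\|x'-x\|\le(1+L)\|Q_n(x'-x)\|+c|t'-t|+\|R_n(\Psi(p')-\Psi(p))\|.$$

These two estimates imply (3.1) and (3.2) for large $m$, so $\Psi$ is reducible. Under (UL) all the constants can be chosen uniformly in a neighbourhood of $p$, and $\Psi$ is uniformly reducible.

Let $a$ satisfy the conclusions of Theorem 3.3. Proposition 2.1, applied to $G(t,x)=(1-t)a+tS(x)$, shows that the component of $(0,a)$ in $\Psi^{-1}(a)$ is not compact. Hence there is a ray $(t(\tau),x(\tau))$ in $\Psi^{-1}(a)$ starting at $(0,a)$. Under (UL) it is rectifiable on compact intervals. The only point of $\Psi^{-1}(a)$ with $t=0$ is $(0,a)$, so $0<t(\tau)<1$ for $\tau>0$. By (4.1), $x(\tau)$ is a path of exceptional elements, with $\mu(\tau)=1/t(\tau)$.

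Suppose that (b) fails. Then $x(\tau_j)$ is bounded for some sequence $\tau_j\to\infty$. For any such sequence, Definition 3.1(a) gives a subsequence along which $(t(\tau_j),x(\tau_j))$ converges to a point $(t_*,x_*)$, and $x_*=(1-t_*)a+t_*S(x_*)$. A ray in $\Psi^{-1}(a)$ has no cluster point in $\Psi^{-1}(a)$, so $t_*=1$. Thus $x_*=S(x_*)$, and (a) holds. $\square$

For unsolvable problems we obtain the following statement, valid in every Hilbert space. Part (a) is the classical connected form of [10, Theorem 4.2], included for comparison.

**Theorem 4.5.** *Let $H$ be a Hilbert space, $\Omega\subset H$ an unbounded closed convex set and $f=I-T$ a $k$-set field. Either $\mathrm{VI}(\Omega,f)$ has a solution, or all of the following hold:*

(a) *For every $a$, the component of $a$ in $E_a\cup\{a\}$ is unbounded.*

(b) *If $P_\Omega T$ satisfies* (L), *in particular if $f$ is Fréchet differentiable, then $f$ has an injective exceptional curve for a dense set of centres, and for almost every centre if $H$ is separable.*

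(c) *If $P_\Omega T$ satisfies* (UL), *in particular if $f$ is $C^1$, then* (b) *holds with locally rectifiable curves.*

*Proof.* Suppose that $S=P_\Omega T$ has no fixed point, and let $\Psi$ be as above. The compactness argument in the preceding proof uses neither (L) nor separability. It shows that the relatively closed bounded subsets of $\Psi^{-1}(a)$ are compact, since a limit with $t=1$ is excluded. So (a) follows from Proposition 2.1.

If $H$ is separable, Theorem 4.4 gives the curves in (b) and (c). On $\Psi^{-1}(a)$ we have $S(x)\ne a$, since otherwise $x=a=S(a)$. Thus the equation $x-a=t(S(x)-a)$ determines $t$ from $x$, and the curves are injective.

In general, let $a_0\in H$. Start with a nonzero separable subspace containing $a_0$, repeatedly adjoin its image under $S$, and take the closed linear span. This gives a separable closed subspace $H_0\ni a_0$ with $S(H_0)\subset H_0$. The restriction of $S$ to $H_0$ is a $k$-set contraction without fixed points.

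Given an orthonormal basis $(e_i)$ of $H_0$, let $R_n$ project onto the closed span of $\{e_i\mid i>n\}$. Then $\|QR_n\|\to0$, so (4.4) remains valid on $H_0$. The proof of Theorem 4.4 therefore applies to this restriction. It gives curves satisfying (4.1) for a dense set of centres in $H_0$, and hence for centres arbitrarily close to $a_0$. $\square$

In particular, $\mathrm{VI}(\Omega,f)$ is solvable whenever the Fréchet differentiable $k$-set field $f$ has no exceptional curve with centre in some nonempty open set.

We next keep the centre $0$, as in [10], and vary a constant term. In this case the first alternative becomes convergence to a solution.

**Theorem 4.6.** *Let $H$ be separable, $\Omega\subset H$ an unbounded closed convex set and $f$ a Fréchet differentiable $k$-set field. For almost every $q\in H$, the problem $\mathrm{VI}(\Omega,f-q)$ has only finitely many solutions in each bounded set, and at least one of the following holds:*

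(a) *a path of exceptional elements of $f-q$ issuing from $0$ converges to a solution;*

(b) *$f-q$ has an exceptional curve with centre $0$.*

*If $f$ is $C^1$, then for almost every $q$ the alternative holds with a path of finite length in* (a) *and a locally rectifiable curve in* (b).

*Proof.* On $Z=[0,1]\times H$ put $\Psi(t,z)=z-T(tP_\Omega z)$. The mapping $(t,z)\mapsto T(tP_\Omega z)$ satisfies the measure inequality of Proposition 2.1, which gives Definition 3.1(a).

Let $p=(t,z)$, $p'=(t',z')$, $x=tP_\Omega z$ and $x'=t'P_\Omega z'$. Then

$$\|x'-x\|\le\|z'-z\|+\|P_\Omega z\|\,|t'-t|.$$

Together with (4.3) at $x$, this gives (3.1). Since $DQ$ has finite rank, $\kappa_n=\kappa+\|R_nDQ\|<1$ for large $n$. By (4.3), $\|R_n(T(x')-T(x))\|\le\kappa_n\|x'-x\|$ for $p'$ near $p$. Hence

$$(1-\kappa_n)\|z'-z\|\le\|Q_n(z'-z)\|+\|P_\Omega z\|\,|t'-t|+\|R_n(\Psi(p')-\Psi(p))\|.$$

So $\Psi$ is reducible, and uniformly reducible if $f$ is $C^1$.

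The equation $\Psi(t,z)=q$ is equivalent to $z=T(x)+q$ with $x=tP_\Omega(T(x)+q)$. For $0<t<1$ it describes the exceptional elements of $f-q$ with centre $0$. For $t=1$ it describes the solutions of $\mathrm{VI}(\Omega,f-q)$. Moreover, $x$ remains bounded if and only if $z$ does. The finiteness assertion follows from Definition 3.1(a) and Proposition 3.2 for the hyperplane $t=1$.

Let $q$ satisfy the conclusions of Theorem 3.3. The only point of $\Psi^{-1}(q)$ with $t=0$ is $(0,T(0)+q)$; let $C$ be its component. If $C$ meets $t=1$, join this point to $t=1$ by an arc in $C$, and stop at the first point with $t=1$. After reparametrization this gives (a). Otherwise $C$ is noncompact by Proposition 2.1, and a ray gives (b), because closed bounded subsets of $\Psi^{-1}(q)$ are compact. The assertions about length follow since $(t,z)\mapsto tP_\Omega z$ is Lipschitz on bounded sets. $\square$

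## 5. $k$-set fields without exceptional curves

This section contains unsolvable problems which show the role of the assumptions. By Theorem 4.5(a), each of them has a connected unbounded exceptional set for every centre. For a fixed equation, branches without paths are known [19]. In the first result one field excludes exceptional curves for all centres at once.

**Theorem 5.1.** *Let $\Omega$ be an infinite dimensional unbounded closed convex subset of a Hilbert space $H$. There is a completely continuous field $f=I-T$, Lipschitz on bounded sets and Gâteaux differentiable at every point, such that $\mathrm{VI}(\Omega,f)$ has no solution and, for every $a\in H$, all path components of $E_a$ are bounded.*

*Proof.* *Step 1: cubes in $\Omega$.* By the uniform boundedness principle there is a unit vector $e$ such that $s(x)=\langle x,e\rangle$ is unbounded above on $\Omega$. Choose $y_0\in\Omega$ and a bounded linearly independent sequence $(v_i)_{i\ge1}$ with $y_0+v_i\in\Omega$. Put

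$$x_0=y_0+\sum_{i\ge1}2^{-i-1}v_i,\qquad W=(\Omega-x_0)\cap(x_0-\Omega).$$

The set $W$ is closed, convex and symmetric, and it contains all the vectors $2^{-i-1}v_i$. Its span $\bigcup_{\lambda>0}\lambda W$ therefore contains an orthonormal sequence $(e_n)_{n\ge1}$ orthogonal to $e$.

Let $s_n=3-1/n$. Choose smooth nondecreasing functions $\omega_n\colon\mathbb R\to[-60,60]$ with

$$\omega_n=-60\ \text{ on }(-\infty,0],\qquad\omega_n=0\ \text{ on }[1,s_n],\qquad\omega_n=60\ \text{ on }[s_{n+1},\infty).$$

Choose $\varepsilon_n>0$ so that $2^{n+1}\varepsilon_ne_n\in W$ and $\sum_n\varepsilon_n(1+\sup|\omega_n'|)<\infty$. The set

$$K=\Big\{\sum_n\theta_n\varepsilon_ne_n\ \Big|\ |\theta_n|\le1\Big\}$$

is compact, and $x_0+2K\subset\Omega$. Since $s(\Omega)$ is an interval unbounded above, for every integer $m$ from some $m_0$ on there is $p_m\in\frac12(x_0+\Omega)$ with $s(p_m)=4m+5$. Then $p_m+K\subset\Omega$.

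*Step 2: the field.* For $m>m_0$ put $w_m(x)=4m+5-s(x)$. On the slab $4m-1<s(x)<4m+4$, where $w_m>1$, define

$$\varphi_{m,n}(x)=\frac{100\,\langle x-p_m,e_n\rangle}{\varepsilon_n\,w_m(x)}+\omega_n(s(x)-4m),\qquad T_m(x)=p_m+\sum_n\varepsilon_n\sin\varphi_{m,n}(x)\,e_n .$$

We can write $T_m=p_m+\Lambda\circ\Theta_m$, where

$$\Theta_m(x)=\sum_n\varepsilon_n\varphi_{m,n}(x)e_n,\qquad\Lambda(y)=\sum_n\varepsilon_n\sin\big(\langle y,e_n\rangle/\varepsilon_n\big)e_n .$$

The mapping $\Theta_m$ is $C^1$ and Lipschitz on bounded subsets of the slab. The mapping $\Lambda$ is nonexpansive and, by dominated convergence, Gâteaux differentiable. Hence $T_m$ is Gâteaux differentiable and Lipschitz on bounded subsets of the slab. Put also $T_{m_0}\equiv p_{m_0}$.

Let $(\chi_m)_{m\ge m_0}$ be a smooth partition of unity on $\mathbb R$, with $\chi_{m_0}$ supported in $(-\infty,4m_0+4)$ and $\chi_m$ supported in $(4m-1,4m+4)$ for $m>m_0$. Then $\chi_m=1$ on $[4m,4m+3]$. Define

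$$T(x)=\sum_{m\ge m_0}\chi_m(s(x))\,T_m(x).$$

This mapping is Gâteaux differentiable and Lipschitz on bounded sets. It maps each half-space $\{s\le c\}$ into a compact set, so it is completely continuous. Also $T(H)\subset\Omega$ and $s(T(x))\ge s(x)+1$. Thus $P_\Omega T=T$ has no fixed point, and $\mathrm{VI}(\Omega,f)$ has no solution.

*Step 3: no path crosses a distant slab.* Fix $a\in H$ and $m>m_0$ with $w_m(a)\ge10$. Let $x\in E_a$ satisfy $\sigma:=s(x)-4m\in[0,3]$. By (4.1),

$$x-p_m=(1-t)(a-p_m)+t\sum_n\varepsilon_n\sin\varphi_{m,n}(x)\,e_n .$$

The inner product with $e$ gives $w_m(x)=(1-t)w_m(a)$. As $2\le w_m(x)\le5$, we get $t\ge1/2$. The inner product with $e_n$ then gives

$$\omega_n(\sigma)=\varphi_{m,n}(x)-\beta_n-A(x)\sin\varphi_{m,n}(x),\tag{5.1}$$

where

$$\beta_n=\frac{100\,\langle a-p_m,e_n\rangle}{\varepsilon_n\,w_m(a)},\qquad A(x)=\frac{100\,t}{w_m(x)}\in[10,50].$$

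The number $\beta_n$ does not depend on $x$.

Suppose that a continuous path $x\colon[0,1]\to E_a$ satisfies $0\le\sigma(\tau)\le3$, $\sigma(0)=0$ and $\sigma(1)=3$. Let $\tau_n$ be the first time at which $\sigma=s_n$. The sequence $(\tau_n)$ increases and so converges.

Fix $n$ and write $\varphi(\tau)=\varphi_{m,n}(x(\tau))$. By (5.1),

$$\varphi(0)\le\beta_n-10,\qquad\varphi(\tau_{n+1})\ge\beta_n+10.$$

Choose $\theta\in[\beta_n-2\pi,\beta_n]$ with $\sin\theta=-1$. By the intermediate value theorem there are $\tau'<\tau''<\tau_{n+1}$ with $\varphi(\tau')=\theta$ and $\varphi(\tau'')=\theta+\pi$. Then (5.1) gives

$$\omega_n(\sigma(\tau'))\ge10-2\pi>0,\qquad\omega_n(\sigma(\tau''))\le\pi-10<0.$$

The first inequality implies $\sigma(\tau')>s_n$, so $\tau'>\tau_n$. The second implies $\sigma(\tau'')<1$. Thus every interval $(\tau_n,\tau_{n+1})$ contains a point where $\sigma<1$, while $\sigma(\tau_n)\ge2$. This contradicts the continuity of $\sigma$ at $\lim\tau_n$.

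Finally, by (4.1) and Step 2, each set $E_a\cap\{s\le c\}$ is bounded. An unbounded path component of $E_a$ would therefore contain, for every large $m$, a path crossing the slab $4m\le s\le4m+3$. We have just excluded this. $\square$

**Corollary 5.2.** *For an unbounded closed convex set $\Omega$ in a separable Hilbert space, the following are equivalent:*

(a) *$\Omega$ is finite dimensional.*

(b) *For every locally Lipschitz $k$-set field $f$, either $\mathrm{VI}(\Omega,f)$ has a solution or $f$ has a locally rectifiable exceptional curve for almost every centre.*

(c) *For every completely continuous field $f$ which is Gâteaux differentiable and Lipschitz on bounded sets, either $\mathrm{VI}(\Omega,f)$ has a solution or $f$ has an exceptional curve for at least one centre.*

*Proof.* Proposition 4.3(b) and Theorem 4.5 show that (a) implies (b). Clearly (b) implies (c). By Theorem 5.1, (c) implies (a). $\square$

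In the two remaining examples $H=\Omega=\mathbb R^2$ and $f(s,y)=(-1,g(s,y))$. The problem has no solution, and for $a=(a_1,a_2)$ we have

$$E_a=\{(s,y)\mid s>a_1,\ \ y-a_2+(s-a_1)g(s,y)=0\}.\tag{5.2}$$

**Example 5.3.** *In Theorem 4.4, "almost every" cannot be replaced by "every", even for $C^\infty$ fields.* Let $\chi$ be a smooth nondecreasing function vanishing exactly on $[-1,1]$. Put

$$\rho(s,y)=e^{-1/\sin^2s}\big(y-\sin(1/\sin s)\big)+\chi(y),$$

where the first term is $0$ if $\sin s=0$. Let $\eta\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ for $s\le1/2$ and to $1$ for $s\ge1$. Take $g=\eta(s)(\rho-y)/s$, with $g=0$ for $s\le1/2$.

By (5.2), $E_0$ is given by $s>0$ and $(1-\eta)y+\eta\rho=0$. It lies in the strip $|y|\le1$. For $s\ge1$ it consists of the graph of $\sin(1/\sin s)$ and the segments $\{j\pi\}\times[-1,1]$. No path in $E_0$ crosses a line $s=j\pi$, $j\ge1$. So there is no exceptional curve with centre $0$.

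**Example 5.4.** *Differentiability alone does not give rectifiability.* Let $\psi(s)=\sin^2s\,\sin(1/\sin^2s)$, extended by $0$ where $\sin s=0$. This function is differentiable and has unbounded variation near every multiple of $\pi$. Take $g=y-\psi(s)$. By (5.2), $E_a$ is the graph

$$y=\frac{a_2+(s-a_1)\psi(s)}{1+s-a_1},\qquad s>a_1 .$$

For every centre there is an exceptional curve, but no locally rectifiable one.

**Comments.** For a general continuous $k$-set field we claim nothing beyond the classical connected set, and Theorem 5.1 shows that a curve need not exist. For Fréchet differentiable fields the curve exists for a dense set of centres whenever the problem is unsolvable. Our argument does not show that it is unique. It would be useful, in particular for path following methods, to know for which convex sets the exceptional set of a smooth field has no branch points for almost every centre.
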